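# Almost everywhere convergence of a regularization algorithm with freely varying step sizes for submodular common solution problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularization algorithm of Tian and Jiao converges in norm to a common solution of a generalized equilibrium problem, two inclusions and countably many fixed point problems. We study its pointwise behavior in $L^2$ when all operators come from convex submodular functions and the regularizing contraction is constant. The step sizes may vary arbitrarily in compact positive intervals below the reciprocal Lipschitz constants. If the regularization parameters $\alpha_n$ are of exact order $1/n$, the iterates converge almost everywhere and have an $L^2$ majorant. No other nonincreasing null sequence has this property for all such data. If $n\alpha_n$ is unbounded, the iterates can even be unbounded on a set of positive measure. The same method shows that products of finitely many conditional expectations, taken in any order with bounded gaps, converge almost everywhere on $L^2$. This extends the theorem of Delyon and Delyon on periodic products.

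**MSC:** 47H09; 47J25; 47A35; 60F15

**Keywords:** iterative method; common solution; almost everywhere convergence; maximal inequality; submodular function; resolvent; conditional expectation

## 1 Introduction

Throughout, $H=L^2(X,\mu)$ is the real Hilbert space of a $\sigma$-finite measure space. We write $x\vee y$ and $x\wedge y$ for the pointwise maximum and minimum, and $x^+=x\vee0$. The following notions will be used.

- $T:H\to H$ is order preserving if $x\le y$ implies $Tx\le Ty$.
- $\Phi:H\to(-\infty,\infty]$ is submodular if $\Phi(x\vee y)+\Phi(x\wedge y)\le\Phi(x)+\Phi(y)$ for all $x,y\in H$.
- $\mathcal S$ is the class of proper, lower semicontinuous, convex and submodular functions on $H$.
- $\operatorname{prox}_{r\Phi}=(I+r\partial\Phi)^{-1}$ is the resolvent of $\partial\Phi$ for $r>0$.

For a proper lower semicontinuous convex function, submodularity is equivalent to order preservation of all its resolvents [1, 2]. The class $\mathcal S$ contains pointwise convex integral functionals, the total variation, and local and nonlocal $p$-Dirichlet energies. It also contains the indicator functions of nonempty closed convex sublattices, such as obstacle, monotonicity and measurability constraints.

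First, we describe the problem. Let $g_k,h_k\in\mathcal S$ ($k=1,2,3$) and $\varphi_i\in\mathcal S$ ($i\ge1$), where $g_k$ has an $L_k$-Lipschitz gradient, $L_k>0$. We seek a point of

$$\Omega=\bigcap_{k=1}^3(\nabla g_k+\partial h_k)^{-1}0\ \cap\ \bigcap_{i=1}^\infty\operatorname{Fix}(S_i),\qquad S_i=\operatorname{prox}_{\varphi_i}.\tag{1.1}$$

For $k=1$ this is the generalized equilibrium problem with bifunction $F(x,y)=h_1(y)-h_1(x)$ and mapping $\nabla g_1$. Given weights $0<\nu_i\le l<1$, the $W$-mappings [3] are

$$U_{n,n+1}=I,\qquad U_{n,k}=\nu_kS_kU_{n,k+1}+(1-\nu_k)I,\qquad W_n=U_{n,1}.$$

For these data and the constant contraction $f\equiv u$, the algorithm of Tian and Jiao [4] reads

$$\begin{cases}u_n=\operatorname{prox}_{\lambda_nh_1}(x_n-\lambda_n\nabla g_1(x_n)),\\ y_n=\operatorname{prox}_{r_nh_2}(u_n-r_n\nabla g_2(u_n)),\\ z_n=\operatorname{prox}_{s_nh_3}(y_n-s_n\nabla g_3(y_n)),\\ x_{n+1}=\alpha_nu+\beta_nW_nz_n+\gamma_nx_n.\end{cases}\tag{1.2}$$

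They obtain norm convergence, for more general monotone data, when $\alpha_n\to0$, $\sum\alpha_n=\infty$ and the step sizes vary slowly. Sulaver [5] gives a recent norm convergence theorem for a related scheme under weaker control conditions. If $x_n$ is an image or a random variable, one also wants its individual values to converge, and norm convergence does not ensure this.

Second, we recall what is known about pointwise convergence. The regularized iteration with $\alpha_n=1/(n+1)$ is a nonlinear form of ergodic averaging [6]. Ordinary Cesàro means of an order preserving nonexpansive mapping need not converge almost everywhere [7]. Lin and Wittmann [8] and Wittmann [9] proved pointwise theorems for recursively defined averages of one positively homogeneous mapping.

In the linear theory, almost everywhere convergence of the powers of a product of two conditional expectations is due to Burkholder and Chow [10]; see also Stein [11]. Delyon and Delyon [12] proved it for any finite product, settling a conjecture of Burkholder; see [13] for extensions. These results concern the iteration of one operator. Products of projections with bounded gaps converge in norm [14], whereas an unrestricted sequence of conditional expectations can diverge almost everywhere [15]. In (1.2) the operator changes at every step, and its factors do not commute.

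In the present paper we prove a maximal inequality for such changing nonlinear iterations. It gives the following results.

1. Suppose that $\Omega\ne\emptyset$, $\inf\beta_n>0$, and $\alpha_n$ is of exact order $1/n$. Then (1.2) converges almost everywhere, with an $L^2$ majorant, for arbitrary step sizes in compact subsets of $(0,1/L_k)$ (Theorem 3.2).
2. For every other nonincreasing null sequence $\{\alpha_n\}$ this conclusion fails for some data. For $\alpha_n=(n+1)^{-\theta}$ with $0<\theta<1$, almost everywhere convergence itself can fail under all the hypotheses of [4] (Theorem 3.3).
3. Products of resolvents of finitely many even functions in $\mathcal S$, with bounded gaps and parameters in a compact subset of $(0,\infty)$, converge almost everywhere without regularization (Theorem 4.2). To our knowledge, this is new even for conditional expectations (Theorem 4.3).

The main idea is to sort the iterates in time, separately at each point of $X$, and to use the sorted functions as barriers. We combine this with De Giorgi's truncation method, Widman's hole filling [16] and the pathwise argument behind Doob's maximal inequality. The counterexamples use slow rotations, as Hundal's does [17]. The use of evenness goes back to Bruck [18].

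Section 2 contains the lemmas. Section 3 proves the convergence theorem and its sharpness. Section 4 treats iterations without regularization, and Section 5 concludes the paper.

## 2 Preliminaries

We begin with a rearrangement inequality in the spirit of Lorentz [19].

**Lemma 2.1** *Let $\Theta\ge0$ be a submodular function on an $L^2$ space, and let $v_1\ge\dots\ge v_M$ be the pointwise decreasing rearrangement of $y_1,\dots,y_M$.*

(1) *$\sum_k\Theta(v_k)\le\sum_n\Theta(y_n)$.*

(2) *Suppose that $y_n\ge w$ for all $n$, that $\Theta(w)<\infty$, and that at almost every point $y_n>w$ for at most $s$ indices. Then $\sum_n(\Theta(w)-\Theta(y_n))^+\le s\Theta(w)$.*

*Proof* A fixed finite sequence of replacements $(x,y)\mapsto(x\vee y,x\wedge y)$ sorts every list, and none of them increases the sum. This proves (1). For (2), apply (1) to the $m$ indices with $\Theta(y_n)<\Theta(w)$. All but at most $s$ of the sorted functions equal $w$, so the sum of these $\Theta(y_n)$ is at least $(m-s)\Theta(w)$. □

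The next lemma concerns forward steps.

**Lemma 2.2** *Let $g\in\mathcal S$ have an $L$-Lipschitz gradient. Then*

$$g(v)-g(w)+\frac1{2L}\|\nabla g(v)-\nabla g(w)\|^2\le\langle\nabla g(v),v-w\rangle,\tag{2.1}$$

*and $I-r\nabla g$ is nonexpansive and order preserving for $0<r\le1/L$.*

*Proof* Inequality (2.1) and nonexpansiveness are standard [20, Chapter 18]. Let $d=y-x\ge0$, let $A=\{r(\nabla g(y)-\nabla g(x))>d\}$, and put $x'=x+d1_A$. For $e\ge0$ supported in $A$ and $t>0$, submodularity gives $g(y+te)-g(y)\le g(x'+te)-g(x')$. Thus $\nabla g(y)\le\nabla g(x')$ on $A$, and so $r(\nabla g(x')-\nabla g(x))>d$ on $A$. Since $r\|\nabla g(x')-\nabla g(x)\|\le\|d1_A\|$, the set $A$ is null. □

We now introduce a notation that covers compositions and convex combinations of forward and backward steps. Let $\mathcal I$ be a finite or countable set of *nodes*, with summable weights $\omega_i>0$. Let $\Phi_i\in\mathcal S$ be nonnegative functions with a nonempty common zero set, again denoted by $\Omega$.

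Finitely many nodes are called *forward*. Such a node $i$ has a predecessor $i'\in\mathcal I\setminus\{i\}$, and $\Phi_i$ has an $\ell_i$-Lipschitz gradient. For the other nodes we put $i'=i$. Two further symbols, $*$ and $0$, denote the input and the output.

**Definition 2.3** A sequence of nonexpansive mappings $T_n:H\to H$ is *admissible* if there are a constant $K>1$, numbers $c_n^{ij}\ge0$ ($i\in\mathcal I\cup\{0\}$, $j\in\mathcal I\cup\{*\}$) and numbers $\rho_n^i$ ($i\in\mathcal I$) with the following properties. Here $\bar c^{ij}=\sup_nc_n^{ij}$.

(B1) For every $n$ and $x\in H$ there is a bounded family $(y^i)_{i\in\mathcal I}$ in $H$ such that, with $y^*=x$,

$$\sum_jc_n^{ij}(y^j-y^i)\in\rho_n^i\,\partial\Phi_i(y^{i'})\quad(i\in\mathcal I),\qquad T_nx=\sum_jc_n^{0j}y^j.$$

(B2) $\sum_jc_n^{ij}=\sum_kc_n^{ki}$ for $i\in\mathcal I$, and $\sum_jc_n^{0j}=\sum_kc_n^{k*}=1$.

(B3) $\sum_j\bar c^{ij}\le K\omega_i$, $\sum_k\bar c^{ki}\le K\omega_i$ and $\omega_i/K\le\rho_n^i\le K\omega_i$ for $i\in\mathcal I$.

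(B4) $\sum_{i\in\mathcal I}\omega_i(t^i-t^0)^2\le K\sum_{i,j}c_n^{ij}(t^i-t^j)^2$ for all real families $(t^j)$.

(B5) If $i$ is forward, then $c_n^{ij}=0$ for $j\ne i'$, and $\ell_i\rho_n^i\le(1-1/K)c_n^{ii'}$.

Thus $c_n$ is a unit flow from the input to the output, and each node performs one forward or backward step. In estimates for admissible sequences, $c$ and $C$ are positive constants that may change from line to line. They depend only on $K$, the weights, the Lipschitz constants and, where it occurs, the sequence $\{\alpha_n\}$.

A *configuration* is a family $\mathbf w=(w^i)_{i\in\mathcal I\cup\{0\}}$ in $H$ with $\sum_{i\in\mathcal I}\omega_i\|w^i\|^2<\infty$. Configurations form an $L^2$ space over $(\mathcal I\cup\{0\})\times X$. Define

$$Q(\mathbf w)=\sum_{i\in\mathcal I}\omega_i\|w^i-w^0\|^2,\qquad E(\mathbf w)=Q(\mathbf w)+\sum_{i\in\mathcal I}\omega_i\Phi_i(w^{i'}),\qquad\Psi(x)=\min_{w^0=x}E(\mathbf w).$$

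The minimum exists by coercivity and lower semicontinuity. All three functions are convex and submodular. For $\Psi$, this follows by combining two minimizing configurations. The zero set of $\Psi$ is $\Omega$. Since $\Psi(x)\le C\|x-q\|^2$ for $q\in\Omega$, the function $\Psi$ is continuous.

Consider one step $\xi=\alpha u+(1-\alpha)T_nx$ with $0\le\alpha<1$, and put $\varepsilon=\alpha/(1-\alpha)$. The *configuration $\mathbf y$ of this step* consists of the points in (B1) and $y^0=\xi$. It satisfies

$$\sum_jc_n^{0j}(y^j-y^0)=\varepsilon(\xi-u).\tag{2.2}$$

For a configuration $\mathbf w$ with $E(\mathbf w)<\infty$, put $w^*=w^0$ and $z^j=(y^j-w^j)^+$. For $i\in\mathcal I$ let $A^i=\{z^i+z^{i'}+z^0>0\}$, and define

$$\Gamma^i(\mathbf w)=\omega_i|w^i-w^0|^2+\sum_j\bar c^{ij}|w^i-w^j|^2+|\nabla\Phi_i(w^{i'})|^2,\qquad R(\mathbf w)=\sum_{i\in\mathcal I}\int_{A^i}\Gamma^i(\mathbf w)\,d\mu,$$

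$$\zeta^i=\nabla\Phi_i(w^{i'}+z^{i'})-\nabla\Phi_i(w^{i'}),\qquad D(\mathbf w)=Q(\mathbf z)+\sum_i\|\zeta^i\|^2.$$

The gradient terms are present only for forward nodes. When the step has configuration $\mathbf y_n$, we write $R_n$ and $D_n$. We have

$$\sum_i\int_X\Gamma^i(\mathbf w)\,d\mu\le CE(\mathbf w),\qquad R_n(\mathbf w\vee\mathbf y_a)\le2R_n(\mathbf w)+CD_a(\mathbf w).\tag{2.3}$$

The first inequality follows from (B3) and $\|\nabla\Phi_i\|^2\le2\ell_i\Phi_i$, which is a consequence of (2.1). For the second, the sets $A^i$ shrink when $\mathbf w$ increases, and we use $(s+t)^2\le2s^2+2t^2$ and (B3).

**Lemma 2.4** *There is a constant $\sigma\in(0,1/K]$ such that every step satisfies, for all $w\in H$,*

$$\|\xi-w\|^2+2\varepsilon\langle\xi-u,\xi-w\rangle+\frac\sigma2E(\mathbf y)\le\|x-w\|^2+C\Psi(w).\tag{2.4}$$

*Moreover, if $E(\mathbf w)<\infty$ and $\mathbf v=\mathbf w\vee\mathbf y$, then*

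$$\begin{aligned}&\|z^0\|^2+2\varepsilon\langle\xi-u,z^0\rangle+2\sum_i\rho_n^i\bigl(\Phi_i(v^{i'})-\Phi_i(w^{i'})\bigr)\\&\qquad+\frac\sigma4\bigl(Q(\mathbf v)-Q(\mathbf w)\bigr)+\frac\sigma2D(\mathbf w)\le\|z^*\|^2+CR(\mathbf w).\end{aligned}\tag{2.5}$$

*Proof* We omit $n$ and put $v^*=w^*+z^*$. By (B2), $\sum c^{ij}(w^j-w^i)=w^*-w^0=0$, and

$$2\sum_{i,j}c^{ij}\langle v^j-v^i,z^i\rangle=\|z^*\|^2-\|z^0\|^2-\sum_{i,j}c^{ij}\|z^i-z^j\|^2+2\sum_{i,j}c^{ij}\langle w^j-w^i,z^i-z^0\rangle.\tag{2.6}$$

All these series converge absolutely by (B3). We bound each row $J_i=\sum_jc^{ij}\langle v^j-v^i,z^i\rangle$ from below. Note that $v^j\ge y^j$ everywhere and $v^i=y^i$ on $\{z^i>0\}$. Hence (2.2) gives $J_0\ge\varepsilon\langle\xi-u,z^0\rangle$.

If $i\in\mathcal I$ is not forward, the subgradient inequality and submodularity give

$$J_i\ge\rho^i\bigl(\Phi_i(y^i)-\Phi_i(y^i-z^i)\bigr)\ge\rho^i\bigl(\Phi_i(v^i)-\Phi_i(w^i)\bigr).$$

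If $i$ is forward, Lemma 2.2 gives $c^{ii'}(v^{i'}-y^i)\ge\rho^i\nabla\Phi_i(v^{i'})$. With $d^i=z^i-z^{i'}$, inequality (2.1) yields

$$J_i\ge\rho^i\langle\nabla\Phi_i(v^{i'}),z^i\rangle\ge\rho^i\Bigl(\Phi_i(v^{i'})-\Phi_i(w^{i'})+\frac{\|\zeta^i\|^2}{2\ell_i}+\langle\zeta^i,d^i\rangle+\langle\nabla\Phi_i(w^{i'}),d^i\rangle\Bigr).$$

By (B5),

$$2\rho^i|\langle\zeta^i,d^i\rangle|\le\sqrt{1-1/K}\,\Bigl(c^{ii'}\|d^i\|^2+\frac{\rho^i}{\ell_i}\|\zeta^i\|^2\Bigr).$$

Both $z^i-z^0$ and $d^i$ vanish outside $A^i$. Hence the last sum in (2.6) and the terms $\langle\nabla\Phi_i(w^{i'}),d^i\rangle$ are at most $CR(\mathbf w)^{1/2}Q(\mathbf z)^{1/2}$ in absolute value. Using (B4) and Young's inequality, we obtain, for a small $\sigma>0$,

$$\|z^0\|^2+2\varepsilon\langle\xi-u,z^0\rangle+2\sum_i\rho^i\bigl(\Phi_i(v^{i'})-\Phi_i(w^{i'})\bigr)+\sigma D(\mathbf w)\le\|z^*\|^2+CR(\mathbf w).\tag{2.7}$$

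Since $Q(\mathbf v)-Q(\mathbf w)\le2Q(\mathbf z)+R(\mathbf w)$, this proves (2.5).

The same computation proves (2.7) with $z^j=y^j-w^j$, $v^j=y^j$ and $A^i=X$, and then no order argument is needed. Choose $\mathbf w$ with $w^0=w$ and $E(\mathbf w)=\Psi(w)$. Then (2.4) follows from (2.3), (B3) and $Q(\mathbf y)\le2Q(\mathbf z)+2Q(\mathbf w)$. □

The following maximal inequality is the key to the paper. Its constant does not depend on the number of steps.

**Lemma 2.5** *Let $\mathbf y_0,\dots,\mathbf y_M$, $M\ge1$, be the configurations of consecutive steps, with outputs $\xi_n=y_n^0$. Let $\Theta_\iota$ be countably many nonnegative submodular functions of a configuration whose sum $\Theta$ satisfies $\Theta\ge E$. Let $\mathbf b\ge\mathbf y_0$, and let $\Theta$ be finite at $\mathbf b$ and at each $\mathbf y_n$. Assume that, for $1\le n\le M$ and all $\mathbf w\ge\mathbf b$ with $\Theta(\mathbf w)<\infty$,*

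$$\begin{aligned}&\|(\xi_n-w^0)^+\|^2+\sum_\iota\theta_{n,\iota}\bigl(\Theta_\iota(\mathbf w\vee\mathbf y_n)-\Theta_\iota(\mathbf w)\bigr)+cD_n(\mathbf w)\\&\qquad\le\|(\xi_{n-1}-w^0)^+\|^2+CR_n(\mathbf w),\end{aligned}\tag{2.8}$$

*where $c\le\theta_{n,\iota}\le C$. Then*

$$\Bigl\|\max_{0\le n\le M}(\xi_n-b^0)^+\Bigr\|^2\le C\Bigl(\sum_{n=1}^M\Theta(\mathbf y_n)+M\Theta(\mathbf b)\Bigr).$$

*Proof* Let $\mathbf v_1\ge\dots\ge\mathbf v_M$ be the pointwise rearrangement of $\mathbf y_1\vee\mathbf b,\dots,\mathbf y_M\vee\mathbf b$, and put $\mathbf v_k=\mathbf b$ for $k>M$. Set $\Sigma_s=\sum_{k\le s}\Theta(\mathbf v_k)$. By Lemma 2.1(1),

$$\Sigma_s\le\sum_{n=1}^M\Theta(\mathbf y_n)+s\Theta(\mathbf b)\qquad(s\ge M).\tag{2.9}$$

In Steps 1–3 we fix $s\ge1$ and take $\mathbf w=\mathbf v_{s+1}$. At each point and in each coordinate, $\mathbf y_n$ exceeds $\mathbf w$ for at most $s$ indices.

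Step 1. We estimate the energy above $\mathbf w$.

Put $\Delta_{n,\iota}=\Theta_\iota(\mathbf w\vee\mathbf y_n)-\Theta_\iota(\mathbf w)$. By Lemma 2.1(2), $\sum_{n,\iota}(-\Delta_{n,\iota})^+\le s\Theta(\mathbf w)$. For each $i$, a point lies in $A^i$ for at most $3s$ steps, so (2.3) gives $\sum_nR_n(\mathbf w)\le Cs\Theta(\mathbf w)$. Since $\xi_0\le w^0$, summation of (2.8) shows that

$$\max_n\|(\xi_n-w^0)^+\|^2+\sum_{n,\iota}|\Delta_{n,\iota}|+\sum_n\bigl(D_n(\mathbf w)+R_n(\mathbf w)\bigr)\le Cs\Theta(\mathbf w).\tag{2.10}$$

Step 2. We show that, for a constant $\vartheta>0$,

$$\Sigma_s\le(s/t)^\vartheta\Sigma_t\qquad(1\le s\le t).\tag{2.11}$$

The rearrangement of the $\mathbf w\vee\mathbf y_n$ consists of the $\mathbf w\vee\mathbf v_k$. By Lemma 2.1(1) and (2.10),

$$\Sigma_s-s\Theta(\mathbf w)\le\sum_{n,\iota}\Delta_{n,\iota}\le Cs\Theta(\mathbf w).$$

But $\Theta(\mathbf w)=\Sigma_{s+1}-\Sigma_s$. With $\vartheta=1/(C+1)$ we get $\Sigma_{s+1}\ge(1+\vartheta/s)\Sigma_s\ge(1+1/s)^\vartheta\Sigma_s$. As $s$ is arbitrary, (2.11) follows.

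Step 3. We show that

$$\sum_{n=1}^M\|(\xi_n-w^0)^+\|^2\le Cs^2\Theta(\mathbf w).\tag{2.12}$$

Let $h\ge1$ and $1\le a\le M-h$. Apply (2.8) with $\mathbf w\vee\mathbf y_a$ in place of $\mathbf w$, and sum over the steps $a+1,\dots,a+h$. By (2.3),

$$\begin{aligned}\|(\xi_{a+h}-w^0\vee\xi_a)^+\|^2\le C\sum_{k=1}^h\Bigl(&\sum_\iota|\Delta_{a,\iota}|+\sum_\iota\bigl(\Theta_\iota(\mathbf w)-\Theta_\iota(\mathbf w\vee\mathbf y_a\vee\mathbf y_{a+k})\bigr)^+\\&+R_{a+k}(\mathbf w)+D_a(\mathbf w)\Bigr).\end{aligned}$$

For fixed $k$, the family $\mathbf w\vee\mathbf y_a\vee\mathbf y_{a+k}$ exceeds $\mathbf w$ at any point for at most $2s$ values of $a$. We sum over $a$ and use Lemma 2.1(2) and (2.10). With $\xi_a=\xi_0$ for $a<0$, this gives

$$\sum_{n=1}^M\|(\xi_n-w^0\vee\xi_{n-h})^+\|^2\le Chs\,\Theta(\mathbf w).$$

Here the terms with $n\le h$ are bounded directly by (2.10).

At each point and for each $n$, we have $\xi_{n-h}\le w^0$ for at least $s$ values of $h\in\{1,\dots,2s\}$. Summing the last inequality over $1\le h\le2s$ and dividing by $s$ proves (2.12).

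Step 4. We sum over dyadic ranks.

For $k\le s$ we have $k(v_k^0-v_{s+1}^0)^2\le\sum_n((\xi_n-v_{s+1}^0)^+)^2$ pointwise. Hence (2.12) gives

$$\|v_k^0-v_{s+1}^0\|^2\le Cs^2k^{-1}\Theta(\mathbf v_{s+1}).$$

Let $m$ be the least integer with $2^{m-1}\ge M$. Put $k_0=1$, and for $1\le j\le m$ choose $k_j\in(2^{j-1},2^j]$ with $\Theta(\mathbf v_{k_j})\le2^{1-j}\Sigma_{2^j}$. By (2.11),

$$\|v_{k_{j-1}}^0-v_{k_j}^0\|^2\le C\Sigma_{2^j}\le C2^{(j-m)\vartheta}\Sigma_{2^m}.$$

Since $\mathbf v_{k_m}=\mathbf b$, the triangle inequality gives $\|v_1^0-b^0\|^2\le C\Sigma_{2^m}$. Now use (2.9) and $2^m\le4M$. □

The last lemma is needed for the counterexamples.

**Lemma 2.6** *Let $\mathsf e_0,\dots,\mathsf e_d$ be the standard basis of $\mathbb R^{d+1}$. There is a convex submodular function $\psi\ge0$, positively homogeneous of degree two and with $1$-Lipschitz gradient, whose gradient flow $\Pi_t$ satisfies*

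$$\|\Pi_{t_k}\mathsf e_0-\mathsf e_k\|<\tfrac14\qquad(1\le k\le d)$$

*for suitable $0<t_1<\dots<t_d$.*

*Proof* Let $\phi=\pi/(2m)$ and $b_0=\mathsf e_0$. For $i=km+j$ with $0\le k<d$ and $1\le j\le m$, put

$$a_i=\sin(j\phi)\mathsf e_k-\cos(j\phi)\mathsf e_{k+1},\qquad b_i=(\cos\phi)^i\bigl(\cos(j\phi)\mathsf e_k+\sin(j\phi)\mathsf e_{k+1}\bigr).$$

Then $b_i$ is the projection of $b_{i-1}$ onto $\{\langle a_i,\cdot\rangle\le0\}$, and $\langle a_p,b_i\rangle\le0$ for $p\le i$. For $0<\eta<1/2$ let

$$\psi(x)=\frac12\sum_{i=1}^{dm}\eta^{2i}(\langle a_i,x\rangle^+)^2.$$

Each term is a convex function of $sx_k-tx_{k+1}$ with $s,t\ge0$, and is therefore submodular.

The flow of the first $i$ terms, started at $b_{i-1}$, is $b_i+\exp(-\eta^{2i}t)(b_{i-1}-b_i)$. On the unit ball, the remaining terms have a gradient of norm at most $2\eta^{2i+2}$. All these flows are nonexpansive and preserve the unit ball. Let the $i$th stage last for the time $\eta^{-2i-1}$. After $i$ stages, $\Pi_t\mathsf e_0$ is then within $i(e^{-1/\eta}+2\eta)$ of $b_i$. Finally, $b_{km}=(\cos\phi)^{km}\mathsf e_k$. Choose $m$ large and then $\eta$ small. □

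## 3 Main results

**Theorem 3.1** *Let $\{T_n\}$ be admissible, and let $\alpha_n\in(0,1)$ satisfy*

$$0<\inf_nn\alpha_n\le\sup_nn\alpha_n<\infty.\tag{3.1}$$

*Let $u,x_1\in H$ and*

$$x_{n+1}=\alpha_nu+(1-\alpha_n)T_nx_n+e_n,\qquad\mathcal E:=\sum_n\sqrt n\,\|e_n\|<\infty.$$

*Then $x_n\to q=P_\Omega u$ almost everywhere and in norm, and*

$$\Bigl\|\sup_n|x_n-q|\Bigr\|\le C\bigl(\|x_1-q\|+\|u-q\|+\mathcal E\bigr).$$

*Proof* The hypotheses are invariant under translations and under the reflection $x\mapsto-x$ of all data. We may therefore assume $q=0$, and each estimate for positive parts also holds for negative parts.

Put $\varepsilon_n=\alpha_n/(1-\alpha_n)$ and $\kappa_k=2^k\kappa_0$. By (3.1), we can choose $\kappa_0>0$ so that

$$c\le2\varepsilon_n\kappa_k\le\sigma/8\qquad(2^k\le n<2^{k+2}).\tag{3.2}$$

We shall compare $x_n$ with the points $p_k=\operatorname{prox}_{\kappa_k\Psi}u$. The proof has four steps.

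Step 1. We show that

$$\sum_{k\ge0}\bigl(\kappa_k\Psi(p_k)+\|p_{k+1}-p_k\|^2\bigr)\le\|u\|^2.\tag{3.3}$$

The minimal values $V_k=\kappa_k\Psi(p_k)+\fr12\|p_k-u\|^2$ are at most $\frac12\|u\|^2$. By strong convexity,

$$V_{k+1}\ge V_k+\tfrac12\kappa_{k+1}\Psi(p_{k+1})+\tfrac12\|p_{k+1}-p_k\|^2.$$

Summing and using $\kappa_0\Psi(p_0)\le V_0$, we obtain (3.3).

Step 2. We show that $p_k\to0$ almost everywhere and $\|\sup_k|p_k|\|\le6\|u\|$.

Fix $m$. Put $P_k=0\vee p_k\vee\dots\vee p_m$ for $k\le m$, and $P_{m+1}=0$. Submodularity gives $\Psi(P_k)\le\sum_{j\ge k}\Psi(p_j)$. Since $p_k-p_k\wedge P_{k+1}=P_k-P_{k+1}$ and $u-p_k\in\kappa_k\partial\Psi(p_k)$,

$$\langle p_k-u,P_k-P_{k+1}\rangle\le\kappa_k\bigl(\Psi(p_k\wedge P_{k+1})-\Psi(p_k)\bigr)\le\kappa_k\Psi(P_{k+1}).$$

Where $P_k>P_{k+1}$ we have $P_k=p_k$. Hence $2\langle p_k,P_k-P_{k+1}\rangle\ge\|P_k\|^2-\|P_{k+1}\|^2$. Summation yields

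$$\tfrac12\|P_k\|^2\le\langle u,P_k\rangle+\sum_{j>k}\kappa_j\Psi(p_j).\tag{3.4}$$

By (3.3), $\|P_0\|\le3\|u\|$. Let $m\to\infty$ and then $k\to\infty$. By monotone and dominated convergence, $P=\limsup_kp_k^+$ satisfies $\Psi(P)=0$ and $\frac12\|P\|^2\le\langle u,P\rangle$. Since $P\in\Omega$ and $P_\Omega u=0$, we have $\langle u,P\rangle\le0$. So $P=0$. The negative parts are treated by reflection.

Step 3. We estimate the iterates on one block.

Fix $k$, and write $N=2^k$, $p=p_k$ and $\kappa=\kappa_k$. Put

$$d_k=\|x_N-p\|,\qquad\eta_k=N\Psi(p),\qquad\epsilon_k=\sum_{N\le n<4N}\|e_n\|.$$

Let $\tilde x_n$, $N\le n\le4N$, be the iteration without errors started at $\tilde x_N=x_N$. By nonexpansiveness, $\|x_n-\tilde x_n\|\le\epsilon_k$. Let $\mathbf y_n$ be the configuration of the step from $\tilde x_n$ to $\tilde x_{n+1}$. Define

$$G(\mathbf w)=E(\mathbf w)-\Psi(p)-\kappa^{-1}\langle u-p,w^0-p\rangle,\qquad\Theta=E+G.$$

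The function $G$ is submodular, because it differs from $E$ by an affine function. It is nonnegative, because $u-p\in\kappa\partial\Psi(p)$ and $E(\mathbf w)\ge\Psi(w^0)$. If $\mathbf p$ is the minimizing configuration for $\Psi(p)$, then $\Theta(\mathbf p)=\Psi(p)$.

By the definition of $G$,

$$\langle\tilde x_{n+1}-u,\tilde x_{n+1}-p\rangle\ge\|\tilde x_{n+1}-p\|^2+\kappa\bigl(G(\mathbf y_n)-E(\mathbf y_n)\bigr).$$

Thus (2.4) with $w=p$ and (3.2) give

$$(1+2\varepsilon_n)\|\tilde x_{n+1}-p\|^2+c\Theta(\mathbf y_n)\le\|\tilde x_n-p\|^2+C\Psi(p).$$

Since $\sum_{N\le n<2N}\varepsilon_n\ge c$, there is $\tau\in(0,1)$, independent of $k$, such that

$$\|\tilde x_{2N}-p\|^2\le\tau^2d_k^2+C\eta_k.\tag{3.5}$$

Summation also gives

$$\max_{N\le n\le4N}\|\tilde x_n-p\|^2+\sum_{N\le n<4N}\Theta(\mathbf y_n)\le C(d_k^2+\eta_k).\tag{3.6}$$

Choose $n_0\in[N,2N)$ with $N\Theta(\mathbf y_{n_0})\le C(d_k^2+\eta_k)$, and put $\mathbf b=\mathbf y_{n_0}\vee\mathbf p$. Then $N\Theta(\mathbf b)\le C(d_k^2+\eta_k)$.

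We check (2.8). Let $\mathbf w\ge\mathbf b$ with $\Theta(\mathbf w)<\infty$, and put $\mathbf v=\mathbf w\vee\mathbf y_n$ and $z^0=(\tilde x_{n+1}-w^0)^+$. Since $\tilde x_{n+1}\ge p$ where $z^0>0$,

$$\langle\tilde x_{n+1}-u,z^0\rangle\ge\langle p-u,z^0\rangle=\kappa\bigl(G(\mathbf v)-G(\mathbf w)\bigr)-\kappa\bigl(E(\mathbf v)-E(\mathbf w)\bigr).$$

Substitute this into (2.5). We obtain (2.8) for the family consisting of the functions $\omega_i\Phi_i(w^{i'})$, $Q$ and $G$, with the respective coefficients

$$2\rho_n^i/\omega_i-2\varepsilon_n\kappa,\qquad\sigma/4-2\varepsilon_n\kappa,\qquad2\varepsilon_n\kappa.$$

By (B3) and (3.2), these lie between two positive constants.

Apply Lemma 2.5 to $\mathbf y_{n_0},\dots,\mathbf y_{4N-1}$. Since $b^0-p=(\tilde x_{n_0+1}-p)^+$, it follows from (3.6) that

$$\Bigl\|\max_{2N\le n\le4N}(\tilde x_n-p)^+\Bigr\|^2\le C(d_k^2+\eta_k).$$

By reflection and the bound on $x_n-\tilde x_n$, the function $O_k=\max_{2N\le n\le4N}|x_n-p_k|$ satisfies

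$$\|O_k\|^2\le C(d_k^2+\eta_k+2^k\epsilon_k^2).\tag{3.7}$$

Step 4. We sum over the blocks.

By (3.5),

$$d_{k+1}\le\tau d_k+C\eta_k^{1/2}+\epsilon_k+\|p_{k+1}-p_k\|.$$

Moreover, $d_0\le\|x_1\|+\|u\|$ and $\sum_k2^k\epsilon_k^2\le C\mathcal E^2$. Convolution with $(\tau^k)$ is bounded on $\ell^2$, so (3.3) and (3.7) give

$$\sum_k\|O_k\|^2\le C(\|x_1\|+\|u\|+\mathcal E)^2.$$

Hence $O_k\to0$ almost everywhere, and $\|\sup_kO_k\|^2$ obeys the same bound. Together with Step 2, this proves the maximal inequality and almost everywhere convergence. Norm convergence follows by domination. □

We now apply this result to the algorithm of Tian and Jiao.

**Theorem 3.2** *Let $g_k,h_k,\varphi_i\in\mathcal S$, where $\nabla g_k$ is $L_k$-Lipschitz, and let $0<\nu_i\le l<1$. Suppose that the set $\Omega$ in (1.1) is nonempty. Let $u,x_1\in H$, and let $\{x_n\}$ be generated by (1.2). Assume that:*

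(i) *$\{\lambda_n\}$, $\{r_n\}$ and $\{s_n\}$ lie in compact subsets of $(0,1/L_1)$, $(0,1/L_2)$ and $(0,1/L_3)$, respectively;*

(ii) *$\alpha_n+\beta_n+\gamma_n=1$, $\gamma_n\ge0$ and $\inf_n\beta_n>0$;*

(iii) *$0<\inf_nn\alpha_n\le\sup_nn\alpha_n<\infty$.*

*Then $x_n\to q=P_\Omega u$ almost everywhere and in norm, and*

$$\Bigl\|\sup_n|x_n-q|\Bigr\|\le C\bigl(\|x_1-q\|+\|u-q\|\bigr).$$

*The constant depends only on the $L_k$, the bounds in* (i) *and* (ii)*, and the sequences $\{\alpha_n\}$ and $\{\nu_i\}$.*

*Proof* Replace $\varphi_i$ by $\varphi_i-\varphi_i(q)$, and replace $g_k$ and $h_k$ by

$$g_k-g_k(q)-\langle\nabla g_k(q),\cdot-q\rangle,\qquad h_k-h_k(q)+\langle\nabla g_k(q),\cdot-q\rangle.$$

This leaves (1.2) unchanged. The new functions belong to $\mathcal S$, are nonnegative, and have $\Omega$ as their common zero set.

By [3], the limits $U_kz=\lim_nU_{n,k}z$ exist. The mappings $U_k$ are nonexpansive, fix $q$, and satisfy $U_k=\nu_kS_kU_{k+1}+(1-\nu_k)I$. Therefore

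$$\|W_nz-U_1z\|\le l^n\|z-U_{n+1}z\|\le2l^n\|z-q\|.$$

Put $\hat\beta_n=\beta_n/(1-\alpha_n)$ and $T_nx=\hat\beta_nU_1z+(1-\hat\beta_n)x$, where $z$ is obtained from $x$ by the first three lines of (1.2). Each $T_n$ is nonexpansive. By induction, $\|z_n-q\|\le\|x_n-q\|\le\max\{\|x_1-q\|,\|u-q\|\}$. Hence (1.2) has the form in Theorem 3.1, with $\|e_n\|\le2l^n\max\{\|x_1-q\|,\|u-q\|\}$. It remains to verify admissibility.

Take nodes $1,\dots,7$ of weight one, with the functions $0,g_1,h_1,g_2,h_2,g_3,h_3$. The nodes $2,4,6$ are forward, with $i'=i-1$. Let $y^1=x$, and let $y^2,\dots,y^7=z$ be the results of the six successive forward and backward steps. Put

$$c_n^{1,*}=c_n^{2,1}=\dots=c_n^{7,6}=\hat\beta_n,\qquad(\rho_n^1,\dots,\rho_n^7)=\hat\beta_n(1,\lambda_n,\lambda_n,r_n,r_n,s_n,s_n).$$

For $k\ge1$, add a node $[k]$ with function $\varphi_k$, weight $\Lambda_k=\nu_1\cdots\nu_k$, value $y^{[k]}=S_kU_{k+1}z$ and $\rho_n^{[k]}=\hat\beta_n\Lambda_k$. With $[0]=0$ and $\Lambda_0=1$, put

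$$c_n^{0,*}=1-\hat\beta_n,\qquad c_n^{[k],7}=\hat\beta_n(\Lambda_k-\Lambda_{k+1}),\qquad c_n^{[k],[k+1]}=\hat\beta_n\Lambda_{k+1}\quad(k\ge0).$$

All other coefficients are zero. Conditions (B1)–(B3) and (B5) follow from these formulas and from (i) and (ii).

For (B4), the nodes $1,\dots,7,0$ form a path whose coefficients are bounded below. Each node $[k]$ is joined to node $7$ with a coefficient at least $(1-l)\hat\beta_n\Lambda_k$, and $\sum_k\Lambda_k<\infty$. Thus (B4) follows from the triangle inequality, and Theorem 3.1 applies. □

No condition on the differences of the step sizes has been used. Condition (iii), however, cannot be replaced by the usual assumptions $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

**Theorem 3.3** *Let $\{\alpha_n\}\subset(0,1)$ be nonincreasing with limit zero, and let $\beta_n=\gamma_n=(1-\alpha_n)/2$.*

(1) *If $\inf_nn\alpha_n=0$, there are a measure space, data and constant step sizes satisfying all assumptions of Theorem 3.2 except* (iii)*, for which $\sup_n|x_n|\notin L^2$.*

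(2) *If $\sup_nn\alpha_n=\infty$, there are a measure space, data and step sizes satisfying the same assumptions, with $\lambda_n=1$, $r_{n+1}-r_n\to0$ and $s_{n+1}-s_n\to0$, for which $\limsup_nx_n=+\infty$ on a set of positive measure.*

*Consequently, for these parameters, (1.2) converges almost everywhere with an $L^2$ majorant for all data and step sizes of Theorem 3.2 if and only if* (iii) *holds.*

*Proof* In both parts $h_k=\varphi_i=0$, so that $W_n=I$, and $0$ will be a common solution.

Step 1. We prove (1).

Fix $d$ and take $\psi$ from Lemma 2.6. Choose $N$ so that $\theta=(N\alpha_N)^{1/2}$ is small, and put $\delta=\theta/N$. Consider

$$x_1=\mathsf e_0,\qquad x_{n+1}=\alpha_n\mathsf e_0+(1-\alpha_n)(I-\delta\nabla\psi)x_n.$$

The iterates stay in the unit ball, and $\|x_N-\mathsf e_0\|\le N\delta=\theta$. For $j\le t_d/\delta$, nonexpansiveness gives

$$\|x_{N+j}-(I-\delta\nabla\psi)^j\mathsf e_0\|\le\theta+2j\alpha_N\le(1+2t_d)\theta.$$

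Euler's method converges. Hence, for small $\theta\le1/4$, each coordinate $1,\dots,d$ of $x_n$ is at least $1/2$ at some time. Denote these choices by $\psi_d$ and $\delta_d$.

On $\ell^2=\bigoplus_d\mathbb R^{d+1}$, take $g_2(x)=\sum_d2\delta_d\psi_d(x^{(d)})$, $g_1=g_3=0$ and unit step sizes. Let $x_1=u=(d^{-1}\mathsf e_0)_d$. By homogeneity, the $d$th component is $d^{-1}$ times the sequence above. Therefore $\|\sup_n|x_n|\|^2\ge\sum_dd/(4d^2)=\infty$.

Step 2. For (2), we construct controls on a finite tree.

Take $\psi$ from Lemma 2.6 with $d=5$. By Lemma 2.2 its flow preserves order, so $\Pi_{t_k}\mathsf e_0\ge\frac34\mathsf e_k$. Fix $b\ge1$ with $e^{-3t_5/b}\ge2/3$.

Consider the tree of depth $m$ with root $o$ in which each nonleaf vertex has five children. To each nonleaf vertex attach a copy of $\psi$, acting on that vertex and its children. Let $\chi_1$ and $\chi_2$ be the sums of the copies attached at even and odd depths. The copies in each sum act on disjoint coordinates. Give each leaf $v$ an additional coordinate $\hat v$, and put $\chi_3(x)=\frac12\sum_v((x_v-x_{\hat v})^+)^2$.

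For $x\ge0$ we have $\nabla\chi_k(x)\le x$. This follows from Lemma 2.2 for $k=1,2$ and by inspection for $k=3$. Consider

$$x'=\tfrac12\mathsf e_o-x-r(t)\nabla\chi_1(x)-s(t)\nabla\chi_2(x)-\nabla\chi_3(x),\qquad x(0)=0.\tag{3.8}$$

Small Euler steps preserve order. Hence the solution is nonnegative, and the comparison principle holds for (3.8) and for the flows of the $\chi_k$.

Given a leaf $v$, we use the following controls.

- Take $r=s=1$ for one unit of time. Then $x'\ge\frac12\mathsf e_o-4x$, so at the end $x_o\ge1/10$.
- Follow the path from $o$ to $v$. To pass from a vertex of even depth to its $k$th child, take $(r,s)=(b,1)$ for the time $t_k/b$. Then $x'\ge-b\nabla\chi_1(x)-3x$. By comparison and homogeneity, the child ends with at least $\frac34e^{-3t_k/b}\ge\frac12$ times the initial value of its parent. At odd depths use $(r,s)=(1,b)$. At the end of the path, $x_v\ge2^{-m}/10$.
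- Take $r=s=1$ for one more unit of time. Since $x_v'\ge-4x_v$ and $x_{\hat v}'\ge x_v-2x_{\hat v}$, we reach $x_{\hat v}\ge e^{-6}2^{-m}/10$.

Do this for all leaves in succession, in a total time $\mathcal T_m$. By continuous dependence, we may replace the controls by Lipschitz functions with values in $[1,b]$, equal to $1$ at $t=0$ and for $t\ge\mathcal T_m$, such that

$$\max_{t\le\mathcal T_m}x_{\hat v}(t)>c_02^{-m}\quad\text{for every leaf }v,\qquad c_0=e^{-6}/20.\tag{3.9}$$

Step 3. We discretize these controls.

Start from $X_0=0$ and put

$$X_{j+1}=\frac\delta2\mathsf e_o+\frac{1-\delta}2\Bigl[I+\bigl(I-2\delta s(j\delta)\nabla\chi_2\bigr)\bigl(I-2\delta r(j\delta)\nabla\chi_1\bigr)\bigl(I-2\delta\nabla\chi_3\bigr)\Bigr]X_j.\tag{3.10}$$

This is a consistent one-step method for the Lipschitz equation (3.8). For small $\delta$, its values with $j\delta\le\mathcal T_m$ therefore satisfy (3.9).

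The sets $\mathcal N_i=\{n:2^{-i-1}<\alpha_n\le2^{-i}\}$ are finite intervals. The numbers $2^{-i}|\mathcal N_i|$ are unbounded, since otherwise $n\alpha_n$ would be bounded. We can thus choose $\delta_m=2^{-i_m}$, with $i_m$ strictly increasing, such that:

- (3.9) holds for (3.10) with $\delta=\delta_m$, and $|\mathcal N_{i_m}|\ge\mathcal T_m/\delta_m+2$;
- $\delta_m$ times the Lipschitz constant of the $m$th controls is at most $1/m$;
- $\sum_m\delta_m\le1/(8b)$.

Let $n_m=\min\mathcal N_{i_m}$. On $\mathcal N_{i_m}$, put $r_{n_m+j}=r(j\delta_m)$ and $s_{n_m+j}=s(j\delta_m)$, using the $m$th controls. Elsewhere put $r_n=s_n=1$. The successive differences of both sequences tend to zero.

Step 4. We assemble the example.

Let $X$ be the disjoint union of all the trees, with counting measure, and of $[0,1]$, with Lebesgue measure. The additional coordinates $\hat v$ are not included. For each $m$, divide $[0,1]$ into $5^m$ equal intervals $I_v$, indexed by the leaves of the $m$th tree. Define

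$$g_1(x)=\sum_m\delta_m\sum_v\int_{I_v}\bigl((5^{m/2}x_v-x(t))^+\bigr)^2dt,\qquad g_2=\sum_m2\delta_m\chi_1^{(m)},\qquad g_3=\sum_m2\delta_m\chi_2^{(m)}.$$

These functions belong to $\mathcal S$ and have $1/(2b)$-Lipschitz gradients. Let $x_1=u$ equal $1/m$ at the root of the $m$th tree and zero elsewhere. Each step of (1.2) preserves order, and all iterates are nonnegative.

Embed the $m$th finite system in $H$ by representing $x_{\hat v}$ as $5^{m/2}x_{\hat v}1_{I_v}$ and putting zero on the other trees. On nonnegative embedded vectors, the three forward steps of (1.2) are exactly those in (3.10). Since $\delta_m/2<\alpha_n\le\delta_m$ on $\mathcal N_{i_m}$, induction gives $x_{n_m+j}\ge m^{-1}X_j$ on this interval. By (3.9),

$$\sup_nx_n\ge c_0m^{-1}(\sqrt5/2)^m\quad\text{almost everywhere on }[0,1].$$

Letting $m\to\infty$ proves (2). The final assertion follows from (1), (2) and Theorem 3.2. □

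In part (2), monotonicity forces $\sum\alpha_n=\infty$. That example therefore satisfies all the hypotheses of [4, Theorem 3.1].

## 4 Theorems

For even functions, Lemma 2.5 also gives convergence without regularization.

**Theorem 4.1** *Let $\{T_n\}$ be admissible, and suppose that every $\Phi_i$ is even. For each $x_1\in H$, the sequence $x_{n+1}=T_nx_n$ converges almost everywhere and in norm to a point of $\Omega$, and $\|\sup_n|x_n|\|\le C\|x_1\|$.*

*Proof* The function $\Psi$ is even and $0\in\Omega$. Let $\mathbf y_n$ be the configuration of the $n$th step, and put $E_k=\sum_{2^k\le n<2^{k+1}}E(\mathbf y_n)$. By (2.4) with $\varepsilon=0$ and $w=0$, the norms $\|x_n\|$ are nonincreasing and $\sum_kE_k\le C\|x_1\|^2$.

Choose $n_k\in[2^k,2^{k+1})$ with $E(\mathbf y_{n_k})\le2^{-k}E_k$, and put $p_k=x_{n_k+1}$. Then $\Psi(p_k)\le2^{-k}E_k$. By (2.5), Lemma 2.5 applies with $\Theta=E$ and $\mathbf b=\mathbf y_{n_k}$. Together with reflection, it gives

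$$\Bigl\|\max_{n_k\le n\le n_{k+1}}|x_{n+1}-p_k|\Bigr\|^2\le C(E_k+E_{k+1}).$$

The right-hand side is summable, so it suffices to prove the assertions for $\{p_k\}$.

Put $a_k=\|p_k\|^2-\|p_{k+1}\|^2\ge0$. Summing (2.4) with $w=-v$ over the steps from $p_k$ to $p_{k+1}$, we get

$$2\langle p_{k+1}-p_k,v\rangle\le a_k+C2^k\Psi(v)\qquad(v\in H).$$

Fix $m$, and let $P_k=p_k\vee\dots\vee p_m$. For $k<m$ we have $P_k-p_k=(P_{k+1}-p_k)^+$. Hence

$$\begin{aligned}\|P_k-p_k\|^2&\le\|P_{k+1}-p_{k+1}\|^2+2\langle p_{k+1}-p_k,P_{k+1}\rangle+a_k\\&\le\|P_{k+1}-p_{k+1}\|^2+2a_k+C2^k\sum_{j>k}2^{-j}E_j.\end{aligned}$$

We sum this inequality, let $m\to\infty$ and use reflection. The result is

$$\Bigl\|\sup_{j\ge k}|p_j-p_k|\Bigr\|^2\le C\sum_{j\ge k}(a_j+E_j).$$

The right-hand side is at most $C\|x_1\|^2$ and tends to zero. Thus $\{p_k\}$ has the required majorant and converges almost everywhere and in norm. Its limit lies in $\Omega$, because $\Psi(p_k)\to0$. □

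The order of the operators may vary as well.

**Theorem 4.2** *Let $\varphi_1,\dots,\varphi_m\in\mathcal S$ be even. Let $\{i_n\}$ be a sequence in $\{1,\dots,m\}$ in which every index occurs among any $L$ consecutive terms, and let $0<a\le r_n\le b$. For each $x_1\in H$, the sequence*

$$x_{n+1}=\operatorname{prox}_{r_n\varphi_{i_n}}x_n$$

*converges almost everywhere and in norm to a common minimizer of the $\varphi_i$. Moreover, $\|\sup_n|x_n|\|\le C(L,a,b)\|x_1\|$.*

*Proof* Normalize $\min\varphi_i=\varphi_i(0)=0$. Let $T_k$ be the product of the $k$th group of $L$ consecutive resolvents. We show that $\{T_k\}$ is admissible.

Take nodes $(i,j)$, $1\le i\le m$, $1\le j\le L$, with weight one and function $\varphi_i$. None is forward. In a given group, assign $(i,j)$ to position $j$ if $\varphi_i$ is used there. Otherwise assign it to any position where $\varphi_i$ is used. Assign $*$ to position $0$ and the output to position $L+1$. Then each position $j$ has $N_j$ nodes, where $1\le N_j\le L$.

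Each node takes as its value the iterate produced at its position. Join each node at position $j$ to each node at position $j-1$ with coefficient $1/(N_jN_{j-1})$. At a position $j$ with step size $r$, put $\rho=r/N_j$. Then (B1)–(B3) hold. Condition (B4) holds because the graph is connected, has at most $L^2+2$ vertices, and has coefficients at least $L^{-2}$ on its edges.

Theorem 4.1 now applies to $\{x_{kL+1}\}$. Firm nonexpansiveness gives $\sum_n\|x_{n+1}-x_n\|^2\le\|x_1\|^2$. Hence $x_{n+1}-x_n\to0$ almost everywhere, with a majorant of norm at most $\|x_1\|$. The conclusions therefore pass to the whole sequence. □

**Theorem 4.3** *Let $\mathcal F_1,\dots,\mathcal F_m$ be sub-$\sigma$-algebras of a probability space, each containing all null sets. Suppose that every index in $\{1,\dots,m\}$ occurs among any $L$ consecutive terms of $\{i_n\}$. For $x_1\in L^2$, put $x_{n+1}=\mathbb E(x_n\mid\mathcal F_{i_n})$. Then*

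$$x_n\to\mathbb E\Bigl(x_1\Bigm|\bigcap_{i=1}^m\mathcal F_i\Bigr)\quad\text{almost surely},\qquad\Bigl\|\sup_n|x_n|\Bigr\|\le C(L)\|x_1\|.$$

*Proof* The space $L^2(\mathcal F_i)$ is a closed linear sublattice. Its indicator function is therefore an even member of $\mathcal S$, with resolvent $\mathbb E(\cdot\mid\mathcal F_i)$. Apply Theorem 4.2 with $r_n=1$. Every step leaves the projection of $x_n$ onto $\bigcap_iL^2(\mathcal F_i)$ unchanged, and this identifies the limit. □

For periodic $\{i_n\}$, Theorem 4.3 recovers the convergence theorem of Delyon and Delyon [12], with a proof that uses no spectral theory.

## 5 Conclusion

For convex submodular data in $L^2$ and a constant regularizing term, the algorithm (1.2) converges almost everywhere with an $L^2$ majorant under the conditions of Theorem 3.2, however irregularly its step sizes vary. Among nonincreasing null sequences, the regularization parameters that guarantee this are exactly those of order $1/n$. The same maximal inequality extends the pointwise theory of products of conditional expectations from periodic orders to all orders with bounded gaps.

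We have not treated operators without a potential, nonconstant contractions, or forward steps in $[1/L_k,2/L_k)$. When $\{n\alpha_n\}$ is bounded and has infimum zero, we have disproved only the existence of an $L^2$ majorant, and not almost everywhere convergence itself.
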